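# Limits of time-discrete identification problems for rate-independent systems with ruptures, with application to adhesive contacts

Claude

*Autonomous unpublished manuscript*

**Abstract**: Parameters of a delaminating adhesive can be identified by fitting the output of a fractional-step scheme to data. We study this procedure as the time step $\tau$ tends to zero and the adhesive ruptures. For a fixed spatial discretization, each nondegenerate rupture can be left in a circle of ways, indexed by a phase. Under a transversality condition, the scheme attains every combination of phases after a vanishing change of the material parameters. The discrete problems then converge to a problem in which the phases are additional unknowns, while their local minimizers are locked at arbitrary rupture times. For a plane elastic body, with no spatial discretization, we show that the scheme can fail to converge: a part of the adhesive stays intact along one sequence of time steps and debonds completely along another. This persists under perturbation of the data and under iteration of the scheme, and the local minimizers of the discrete objective become dense.

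**Keywords**: rate-independent systems, identification, fractional-step discretization, alternate minimization, nonconvergence, Γ-convergence, spurious minimizers, delamination.

**AMS Classification**: 49J45, 49M25, 65M12, 65M32, 74M15.

## 1 Introduction

Quasistatic damage and delamination are often described by a displacement $u$ and an internal variable $z$ obeying
$$\partial_u\mathscr E(t,\pi,u,z)\ni0,\qquad \partial_{\dot z}\mathscr R(\pi;\dot z)+\partial_z\mathscr E(t,\pi,u,z)\ni0. \tag{1.1}$$
Here $\pi$ collects the material parameters and $\mathscr R(\pi;\cdot)$ is positively 1-homogeneous. The energy $\mathscr E$ is only separately convex in $(u,z)$. Thus $z$ may jump, and (1.1) may have many solutions.

To identify $\pi$, Adam, Outrata and Roubíček [1] replace (1.1) by a scheme that minimizes once in $u$ and once in $z$ at each time step. They prove that its solution map $S_\tau$ is locally Lipschitz, and derive M-stationarity conditions for the problem
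$$\text{Minimize } J_\tau(\pi)\quad\text{subject to }\pi\in\Pi, \tag{1.2}$$
where $J_\tau$ measures the misfit of $S_\tau(\pi)$. They leave the limit $\tau\to0$ open. Their Remark 2.1 asks for continuous convergence of $S_\tau$, and their conclusion proposes to admit only those responses which the scheme can approximate. One would like to know which responses these are, and whether (1.2) has a limit.

The available convergence theorems concern subsequences. Roubíček [15] shows that cluster points of this scheme are local solutions. Knees and Negri [8] and Almi and Negri [2] describe the cluster points of iterated alternate minimization for phase-field fracture. Knees [6] treats penalized variants and shows that different schemes can select different solutions. In optimal control, Mielke and Rindler [10, 14] approximate energetic solutions by approximate global minimizers of incremental problems. For balanced-viscosity solutions, existence of optimal controls is proved in [9], and viscous approximation in [7] under the assumption of a continuous optimal state. None of these results says which jumps a given scheme attains when only time-independent parameters may vary.

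The aim of this paper is to answer that question for nondegenerate ruptures, and to show that the scheme need not converge. We prove the following.

* Near a regular limit response with $m$ ruptures, the limit responses are parametrized by $\pi$ and $m$ phases (Proposition 3.3).
* If $\pi$ can move the rupture times independently, each such response is attained along the whole family $\tau\to0$. This gives the limit of (1.2), without uniqueness or continuity of the response (Theorem 4.2 and Corollary 4.3).
* Every strict local minimizer of the limit problem *with prescribed rupture times* is then a limit of discrete local minimizers (Theorem 4.4).
* For the adhesive contact model of [1], $S_\tau(\pi)$ can diverge for every $\pi\in\Pi$, while $J_\tau$ has at least $c/\tau$ local minimizers separated by barriers of fixed height (Theorem 5.1).

Several ideas have precedents. Jumps consisting of discrete orbits occur in [8] and in the visco-energetic solutions of Minotti and Savaré [12]. The phase with which an iteration passes a saddle-node is classical in dynamics [4, 13]. Artificial local minimizers caused by time stepping across a discontinuity were found by Stewart and Anitescu [16]; there the states converge, so the barriers vanish with $\tau$. The uniqueness estimate in Lemma 3.1 is that of Mielke and Theil [11].

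The paper is organized as follows. Section 2 introduces the scheme and its limit paths. Section 3 analyzes ruptures, and Section 4 passes to the limit in (1.2). Section 5, which can be read independently, treats the adhesive contact of an elastic body.

## 2 The discretization and its limit paths

In Sections 2–4 the spatial discretization is fixed, with $M$ nodes in the adhesive. The stored energy of [1, Section 5] is then $\frac12Bz\cdot z$ plus a function that is affine in $z$ and strictly convex in $u$. We start from $z_0=1$ and use the damage $y=1-z\in[0,1]^M$. The dissipated energy is $\alpha\cdot y$, where $\alpha$ is the vector of nodal toughnesses. Put
$$I(t,\pi,y):=\min_u\mathscr E(t,\pi,u,1-y)+\alpha\cdot y,\qquad g:=-\nabla_yI,$$
and let $u(t,\pi,y)$ be the minimizer. By Danskin's formula for $g$, the scheme of [1] reads
$$y^0=0,\qquad u^k=u(k\tau,\pi,y^{k-1}),\qquad y^k=y^{k-1}+D(k\tau,\pi,y^{k-1}), \tag{2.1}$$
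where
$$D(t,\pi,y):=\operatorname{argmin}\big\{\tfrac12Bd\cdot d-g(t,\pi,y)\cdot d\ \big|\ 0\le d\le1-y\big\}.$$
The objective is $J_\tau(\pi)=\tau\sum_{1\le k\le T/\tau}\mathsf j(k\tau,\pi,u^k,y^k)$. We use only the following properties.

* (A1) $\Pi\subset\mathbb R^L$ is compact, $B$ is symmetric positive definite, $g$ is Lipschitz, and $u$ is continuous.
* (A2) $y\mapsto I(t,\pi,y)-\frac12By\cdot y$ is concave.
* (A3) $\mathsf j$ is locally bounded, and continuous at all points whose time lies outside a countable set.

In the model of [1], (A2) holds because a minimum of affine functions is concave. Inequalities between vectors are componentwise, $|\cdot|$ is the $\ell^1$-norm, and we often omit $\pi$. For the multiplier $\lambda:=BD-g$, optimality and (A2) give
$$\lambda_i>0\Rightarrow D_i=0,\qquad \lambda_i<0\Rightarrow y_i+D_i=1,\qquad I(t,y+D)\le I(t,y). \tag{2.2}$$
A point $p=(t,y)$ is an *equilibrium* if $D(p)=0$, that is, if $g_i(p)\le0$ whenever $y_i<1$. Its *critical set* is $A(p):=\{i\mid g_i(p)=0\}$.

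For $\tau\ge0$ let $t^+=\min(t+\tau,T)$ and $\Phi_\tau(t,y)=(t^+,y+D(t^+,y))$. A *$\tau$-path* is a compact totally ordered set $P\subset[0,T]\times[0,1]^M$ whose greatest point has time $T$ and is fixed by $\Phi_\tau$, and which satisfies:

* (P1) $\Phi_\tau(p)=\inf\{q\in P\mid q>p\}$ for every other $p\in P$;
* (P2) if $p<q$ in $P$ and $\lambda_i(t^+,y)>0$ on $P\cap[p,q]$, then $y_i(p)=y_i(q)$.

For points of a path, $p<q$ means $p\le q$ and $p\ne q$. The closure of an orbit of $\Phi_\tau$, $\tau>0$, is a $\tau$-path. The one starting at $(0,0)$ records (2.1) and is denoted by $P_\tau(\pi)$. A $0$-path is called a *path*, and a path starting at $(0,0)$ is a *response*. Paths can be cut and concatenated at common points. Convergence of paths is in the Hausdorff metric.

**Lemma 2.1.** *Let $P_n$ be $\tau_n$-paths for $\pi_n$, with $0\le\tau_n\to0$ and $\pi_n\to\pi$. Then a subsequence converges to a path for $\pi$. In particular, a path starts from every point.*

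*Proof.* A subsequence converges to a compact totally ordered set $P$, whose greatest point has the required properties. Let $p<q$ in $P$, and choose $p_n\to p$ and $q_n\to q$ in $P_n$. Eventually $p_n<q_n$, so $\Phi_{\tau_n}(p_n)\le q_n$. Hence $\Phi_0(p)\in P$ and
$$p\le\Phi_0(p)\le p^+:=\inf\{q\in P\mid q>p\}.$$
If $p^+>p$, take for $p_n$ the last point of $P_n$ with $|p_n|\le\frac12(|p|+|p^+|)$. Then $p_n\to p$, while $|\Phi_{\tau_n}(p_n)|\ge\frac12(|p|+|p^+|)$. Thus $\Phi_0(p)=p^+$, which proves (P1). Property (P2) passes to the limit because $P_n\cap[p_n,q_n]$ accumulates only in $P\cap[p,q]$. ∎

The gaps of a path are the pairs $p<\Phi_0(p)$, and time is constant across them. Filling them by segments gives a monotone curve, which is Lipschitz when parametrized by $|p|$.

**Lemma 2.2.** *On this curve the measure $\mathrm dt$ is carried by the equilibria of the path, and $\int_p^q g\cdot\mathrm dy\ge0$ for any two points $p<q$ of the path.*

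*Proof.* The points of the path that are not equilibria are left ends of gaps, so there are countably many. This gives the first claim. The integral over a gap is nonnegative by (2.2). At an equilibrium, $g_i>0$ implies $y_i=1$, and $g_i<0$ implies by (P2) that $y_i$ is locally constant on the path. So the equilibria contribute zero. ∎

For all but countably many $t$, a response $P$ has exactly one point $(t,y_P(t))$ at time $t$. The candidate limit of (1.2) is
$$\text{Minimize }J(\pi,P):=\int_0^T\mathsf j\big(t,\pi,u(t,\pi,y_P),y_P\big)\,\mathrm dt\quad\text{subject to }(\pi,P)\in\mathscr S, \tag{2.3}$$
where $\mathscr S$ consists of all $\pi\in\Pi$ paired with their responses. By Lemma 2.1, $\mathscr S$ is compact. Dominated convergence shows that $J$ is continuous on $\mathscr S$, and that
$$\pi_\tau\to\pi,\quad P_\tau(\pi_\tau)\to P\quad\Longrightarrow\quad J_\tau(\pi_\tau)\to J(\pi,P). \tag{2.4}$$
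The difficulty is to show that a given response is attained.

## 3 Stable equilibria, ruptures, and their phases

We call $I$ *smooth* at a point if it has a $C^3$ extension in $(t,\pi,y)$ near that point. An equilibrium $p$ is *stable* if $A(p)=\emptyset$, or if $I$ is smooth at $p$ and the block of $\nabla_y^2I(p)$ indexed by $A(p)$ is positive definite.

**Lemma 3.1.** *(a) Let $\bar p$ be a stable equilibrium for $\bar\pi$. There are a box $U$ around $\bar p$ and a constant $C$ with the following properties for all $\pi$ near $\bar\pi$. Every equilibrium in $U$ is stable. If $q=(t,y)\le q'=(t',y')$ are points of a path in $U$ and $q$ is an equilibrium, then $q'$ is an equilibrium and $|y'-y|\le C(t'-t)$.*

*(b) Two paths with the same parameter and starting point coincide up to their first equilibrium that is not stable.*

*Proof.* (a) Stability persists because critical sets near $\bar p$ are contained in $A(\bar p)$. As in Lemma 2.2, only coordinates in $A(\bar p)$ can change between $q$ and $q'$. Also $g(q)\cdot(y'-y)\le0$. Local convexity and Lemma 2.2 therefore give
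$$c|y'-y|^2\le I(t,y')-I(t,y)\le-\int_q^{q'}g\cdot\mathrm dy+C(t'-t)|y'-y|\le C(t'-t)|y'-y|.$$
Apply this with $q$ replaced by the last equilibrium not exceeding $q'$. That point has time $t'$, so it equals $q'$.

(b) By (P1), the paths can separate only at an equilibrium $p$. Suppose that $p$ is stable. By (a), both paths end at $p$ if its time is $T$. Otherwise they continue as Lipschitz graphs $y,\tilde y$, which are constant if $A(p)=\emptyset$. Write $g,\tilde g$ for the forces along them, so that $g\cdot\dot y=\tilde g\cdot\dot{\tilde y}=0$.

Put $\Delta=y-\tilde y$ and $\gamma=(\tilde g-g)\cdot\Delta$, which is comparable to $|\Delta|^2$. We have
$$\tfrac{\mathrm d}{\mathrm dt}(\tilde g-g)=\nabla_y^2I\,\dot\Delta+O(|\Delta|),\qquad \nabla^2_yI\,\Delta=\tilde g-g+O(|\Delta|^2).$$
Consequently
$$\dot\gamma\le2\big(\tilde g\cdot\dot y+g\cdot\dot{\tilde y}\big)+C|\Delta|^2. \tag{3.1}$$
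Only coordinates with $y_i(p)<1$ move, and for these $g_i,\tilde g_i\le0$ near $p$. Gronwall's lemma gives $\Delta=0$. ∎

We consider two ways of losing stability. Let $p=(t_*,y_*)$ be an equilibrium with $0<t_*<T$ at which $I$ is smooth. Put $A=A(p)$ and assume $y_{*i}<1$ on $A$. Let $H$ be the $A$-block of $\nabla^2_yI(p)$, and put $Q(x)=Hx\cdot x$ and $b=\partial_tg_A(p)$. We call $p$ a *rupture point* in the following cases.

* **Fold.** $H$ is positive semidefinite, its kernel is spanned by a vector $v$ with positive entries, $b\cdot v>0$, and $v\cdot\nabla_y^2g_A[v,v]>0$. We put $A'=A$ and choose any $\iota\in A$.
* **Onset.** $A=A'\cup\{\iota\}$ with $\iota\notin A'$, and the $A'$-block of $H$ is positive definite. Moreover $b=H\omega+\beta e_\iota$ with $\beta>0$, $\omega_\iota=0$ and $\omega_i>0$ on $A'$. Finally, $Q(v)<0$ for some $v\ge0$. The set $A'$ may be empty.

A fold is an ordinary snap-back. At an onset, the nodes in $A'$ are being damaged at the rate $\omega$ when node $\iota$ reaches its threshold and destabilizes them. In both cases $Q$ is positive definite on $\{x_\iota=0\}$, and we normalize $v_\iota=1$.

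Freeze the coordinates outside $A'$. The equations $g_{A'}=0$ then define a $C^2$ curve through $p$. We call its part preceding $p$ the *incoming branch*. Near $p$ it consists of stable equilibria with critical set $A'$, and $\dot y_i>0$ on $A'$. At an onset this follows from $\dot y_A(t_*)=\omega$ and $\dot g_\iota(t_*)=\beta$.

At a fold, parametrize the curve by $y_\iota$. At $p$ we find $y_A'=v$, $t'=0$, and
$$t''=-\frac{v\cdot\nabla_y^2g_A[v,v]}{b\cdot v}<0.$$
So $t'>0$ before $p$. Testing the identity $Hy_A'=bt'$ along the curve with the lowest eigenvector of $H$ shows that the lowest eigenvalue is positive there.

By the implicit function theorem, the branch and its rupture point persist, and vary continuously, when $\pi$ and the frozen coordinates are perturbed. Coordinates with $g_i(p)>0$ are kept equal to $1$.

**Lemma 3.2 (The phase of a rupture).** *For each rupture point $p$ there is $r>0$, uniform under these perturbations, such that:*

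*(a) Every path from $p$ contains, at time $t_*$, points with $y_\iota-y_{*\iota}$ positive and arbitrarily small, and a point with $y_\iota-y_{*\iota}>r$.*

*(b) For each $\theta\in(y_{*\iota},y_{*\iota}+r)$, exactly one point $q(\theta)$ with $y_\iota=\theta$ lies on some path from $p$. All paths from $p$ through $q(\theta)$ coincide up to that point.*

*Proof.* Move the origin to $p$, write $x=(y-y_*)_A$, and put $\rho=t+|x|$. We work in $U=\{t\ge0,\ x\ge0,\ \rho\le R\}$, with the other coordinates frozen. The radius $R$ is small, and the constants $c,C$ do not depend on it. In $U$ the coordinates outside $A$ do not move and the upper bounds on $A$ are inactive. We may thus restrict $B,g,D,\lambda$ to $A$, and then $\lambda\ge0$. Define
$$N=\{x\ge0\mid |x|\le R,\ I(0,x)\le I(0,0)\}.$$
On $N$ we have $Q(x)\le C|x|^3$, and hence $x_\iota\ge c|x|$.

*Step 1: apart from $p$, there is no equilibrium in $\{0\}\times N$, or in $U$ on a path from $p$.*

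At a fold, let $(t,x)\in U$ be any equilibrium. Then $g\le0$, and
$$v\cdot g=(b\cdot v)t+\tfrac12v\cdot\nabla_y^2g[x,x]+O(t\rho)+o(|x|^2).$$
Since $v$ has positive entries, $|g|\le C|v\cdot g|\le C(t+|x|^2)$. The same bound follows for $|Hx|$, so $x=x_\iota v+O(t+|x|^2)$. Substitution gives $0\ge v\cdot g\ge c(t+|x|^2)$, so $(t,x)=0$.

At an onset, put $\xi=x-t\omega$, so that $g=-H\xi+\beta te_\iota+O(\rho^2)$. Along a path from $p$, Lemma 2.2 gives
$$\int g\cdot\mathrm d\xi=\int g\cdot\mathrm dx-\int g\cdot\omega\,\mathrm dt\ge0.$$
Hence $Q(\xi)\le2\beta tx_\iota+C\rho^3$. This inequality also holds on $\{0\}\times N$. The vector $\xi-x_\iota v$ has zero $\iota$-component, and therefore
$$2x_\iota\,v\cdot g=Q(\xi-x_\iota v)-x_\iota^2Q(v)-Q(\xi)+2\beta tx_\iota+O(\rho^3)\ge c|\xi|^2-C\rho^3. \tag{3.2}$$
At an equilibrium $v\cdot g\le0$. This gives first $|\xi|\le C\rho^{3/2}$, and then $\beta t\le C|\xi|+C\rho^2$. So $\rho\le C\rho^{3/2}$, and $\rho=0$. On $\{0\}\times N$, (3.2) also gives
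$$v\cdot BD\ge v\cdot g\ge c|x|. \tag{3.3}$$

*Step 2: proof of (a).* Let $F(x)=x+D(0,x)$. By (2.2), an orbit of $F$ starting in $N\setminus\{0\}$ remains in $N$ as long as $|x|\le R$. It must leave this ball, since otherwise it would increase to an equilibrium. As $|F(x)|\le C|x|$, its last point in the ball has $x_\iota>r:=cR$.

By (P1), a path from $p$ accumulates at $p$. By Step 1 and Lemma 2.2, its part in $U$ lies in $\{0\}\times N$. This proves (a).

Each nonzero point $x^0$ of that part has an immediate predecessor, because a limit from below of points of a path is an equilibrium. We obtain a backward orbit $(x^k)_{k\le0}$ of $F$ in $N\setminus\{0\}$. It decreases to an equilibrium, hence to $0$.

For uniqueness in (b), take two such orbits, put $\Delta^k=x^k-\tilde x^k$, and assume $\Delta^0_\iota=0$. We must show that $\Delta\equiv0$.

*Step 3: uniqueness at an onset.* By (3.3),
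$$\eta_k:=|x^k|+|\tilde x^k|\le2R(1+c)^k\qquad(k\le0).$$
Put $s^k=\Delta^{k+1}-\Delta^k$. The variational inequalities for $D(0,x^k)$ and $D(0,\tilde x^k)$ give
$$Bs^k\cdot s^k\le-H\Delta^k\cdot s^k+C\eta_k|\Delta^k||s^k|.$$
Since $B-H$ is positive semidefinite by (A2), it follows that
$$Q(\Delta^{k+1})-Q(\Delta^k)\le-c|s^k|^2+C\eta_k^2|\Delta^k|^2.$$
Let $E=\sum_{k<0}|s^k|^2<\infty$. Sum over $k<0$, using $|\Delta^k|^2\le2|\Delta^0|^2+2|k|E$. This yields
$$Q(\Delta^0)+cE\le CR^2\big(|\Delta^0|^2+E\big).$$
As $Q(\Delta^0)\ge c|\Delta^0|^2$, we get $\Delta\equiv0$ for small $R$.

*Step 4: uniqueness at a fold.* Use the scalar product defined by $B$, with norm $\|\cdot\|$. The matrix $K=\mathrm{Id}-B^{-1}H$ is selfadjoint, fixes $v$, and is a strict contraction on $v^\perp$. Fix a circular double cone $\mathcal C$ around $\mathbb Rv$, so narrow that each of its nonzero vectors has all entries of one strict sign. Every matrix close enough to $K$ preserves both halves of $\mathcal C\setminus\{0\}$, and shrinks vectors outside $\mathcal C$ by a fixed factor less than $1$.

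The increments $d^k=D(0,x^k)\ne0$ and their multipliers satisfy
$$d^{k+1}-B^{-1}\lambda^{k+1}=K_kd^k-B^{-1}\lambda^k,\qquad K_k=K+O(R). \tag{3.4}$$
Testing with $d^{k+1}$ gives $\|d^{k+1}\|\le\|K_kd^k\|$. The $d^k$ are bounded and nonzero, so $d^k\in\mathcal C$ for arbitrarily negative $k$. For such $k$ we have $\lambda^k=0$, and (3.4) yields $d^{k+1}=K_kd^k\in\mathcal C$. Hence $\lambda^k=0$ for all $k$, and both orbits obey $x^{k+1}=x^k+B^{-1}g(0,x^k)$.

Thus $\Delta^{k+1}=(K+O(R))\Delta^k$. No $\Delta^k$ lies in $\mathcal C\setminus\{0\}$, since this would force $\Delta_\iota^0\ne0$. The bounded sequence $(\Delta^k)_{k\le0}$ therefore shrinks by a fixed factor at every step, so it vanishes.

*Step 5: existence.* In both cases $\sigma v\in N$ for small $\sigma>0$. Fix a small $\sigma_0$. By Step 2, $F^n(\sigma_0v)_\iota>r$ for some $n$, whereas $p$ is fixed by $\Phi_0$. By continuity of $\Phi_0^n$, there is $\sigma\in(0,\sigma_0)$ such that the orbit of $(0,\sigma v)$ contains a point with $y_\iota=\theta$. Every path from $(0,\sigma v)$ contains this orbit. Let $\sigma_0\to0$ and apply Lemma 2.1. ∎

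We call $\theta$ a *phase*. Two phases give the same way of leaving $p$ exactly when the points $q(\theta)$ lie on one orbit. Near $y_{*\iota}$, the map $\theta\mapsto y_\iota(\Phi_0(q(\theta)))$ is continuous and injective and exceeds $\theta$. So the ways of leaving $p$ form a circle.

A response is *regular* if all its equilibria are stable, except for finitely many rupture points $p_1<\dots<p_m$, each reached along its incoming branch. The rupture times then satisfy $t_1<\dots<t_m$.

**Proposition 3.3.** *Let $\bar P$ be a regular response for $\bar\pi$, with phases $\bar\theta=(\bar\theta_1,\dots,\bar\theta_m)$. For $(\pi,\theta)$ near $(\bar\pi,\bar\theta)$ there are regular responses $P(\pi,\theta)$ with phases $\theta$ and rupture points $p_j(\pi,\theta)$. These responses and their rupture times $t_j(\pi,\theta)$ are continuous in $(\pi,\theta)$.*

*If a response for $\pi$ contains, for each $l<j$, a point with $y_{\iota_l}=\theta_l$, then it coincides with $P(\pi,\theta)$ up to $p_j(\pi,\theta)$. For $j=m+1$ it equals $P(\pi,\theta)$.*

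*Proof.* Let $\bar q_0=(0,0)$, and let $\bar q_j\in\bar P$ be the point of phase $\bar\theta_j$. Suppose that the response has been constructed up to a point $q_{j-1}$ which tends to $\bar q_{j-1}$ as $(\pi,\theta)\to(\bar\pi,\bar\theta)$. Continue it by any path $P$. By Lemmas 2.1 and 3.1(b), every limit of such paths follows $\bar P$ up to $\bar p_j$, or to its end if $j=m+1$. In the latter case all equilibria of $P$ are stable for nearby $(\pi,\theta)$, and the construction is complete.

For $j\le m$, fix $t'<t''<\bar t_j$ close to $\bar t_j$. By Lemma 3.1(a), for nearby $(\pi,\theta)$ all equilibria of $P$ up to time $t''$ are stable. On $(t',t'']$, $P$ is a uniformly Lipschitz graph $y$, whose coordinates outside $A'$ are constant.

Let $\tilde y$ be the incoming branch for $\pi$ and these constants. On $A'$ we have $\tilde g=0$, $g\le0$ and $\dot{\tilde y}\ge c>0$. Moreover $|g_{A'}|\ge c|y-\tilde y|$. Since $y-\tilde y$ is uniformly small, (3.1) becomes
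$$\dot\gamma\le-c\sqrt\gamma.$$
For $(\pi,\theta)$ close enough, $P$ therefore meets the branch before $t''$. By Lemma 3.1(b) it follows the branch to its rupture point $p_j$, which tends to $\bar p_j$.

Lemma 3.2 continues the response uniquely to a point $q_j$ of phase $\theta_j$. By compactness and uniqueness, $q_j\to\bar q_j$. This completes the induction and proves the uniqueness statement. Continuity of $P(\pi,\theta)$ follows from that statement and Lemma 2.1. Finally, $t_j$ is continuous because it is the time of the only point of $P(\pi,\theta)$ with $y_{\iota_j}=\theta_j$. ∎

## 4 The limit of the identification problem (1.2)

A regular pair $(\bar\pi,\bar P)$ is *transversal* if the parameters can move its rupture times independently. Precisely, there must be a continuous map $s\mapsto\pi(s)\in\Pi$ on a cube $[-a,a]^m$, $a>0$, with
$$\pi(0)=\bar\pi,\qquad t_j(\pi(s),\bar\theta)=\bar t_j+s_j\quad(j=1,\dots,m). \tag{4.1}$$
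When a distributed toughness is identified, as in [1], there is a simple sufficient condition: each rupture involves a previously unused node.

**Lemma 4.1.** *Let $\bar P$ be a regular response for an interior point $\bar\pi$ of $\Pi$. Suppose that the $\alpha_i$ are coordinates of $\pi$ and enter $I$ only through $\alpha\cdot y$. Put $\bar t_0=0$. Assume that for each $j$ there are a node $i_j\in A(\bar p_j)$, equal to $\iota_j$ at an onset, and a time $t_j^\circ\in(\bar t_{j-1},\bar t_j)$ such that:*

* *$\lambda_{i_j}>0$ on $\bar P$ for $t\le t_j^\circ$;*
* *the critical sets along $\bar P$ lie in $A'_j$ for $t_j^\circ\le t<\bar t_j$.*

*Then $(\bar\pi,\bar P)$ is transversal.*

*Proof.* On nearby responses, $\lambda_{i_j}\ge c>0$ up to time $t^\circ_j$. A small change of $\alpha_{i_j}$ changes neither $D$ nor the other multipliers there. By Proposition 3.3, it does not affect this part of $P(\pi,\bar\theta)$. In particular, it affects neither $t_1,\dots,t_{j-1}$ nor the frozen coordinates of the $j$-th incoming branch.

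Differentiating the equations of the rupture point gives $\partial t_j/\partial\alpha_{i_j}=1/\beta$ at an onset, and $v_{i_j}/(b\cdot v)$ at a fold. Both are positive. The nodes $i_j$ are distinct, because $\lambda_{i_l}(\bar p_l)=0$. So (4.1) is a continuous triangular system whose $j$-th equation is strictly monotone in $\alpha_{i_j}$. Solving it successively gives $\pi(s)$. ∎

**Theorem 4.2 (Attainment).** *Let $(\bar\pi,\bar P)$ be regular and transversal, and put $n_j=\lfloor\bar t_j/\tau\rfloor$. For every small $\tau>0$ there is $\pi_\tau\in\Pi$ with*
$$y^{n_j}_{\iota_j}(\pi_\tau)=\bar\theta_j\qquad(j=1,\dots,m),$$
*and such that $\pi_\tau\to\bar\pi$ and $P_\tau(\pi_\tau)\to\bar P$ as $\tau\to0$.*

*Proof.* Take $a$ so small that Proposition 3.3 applies to every $(\pi(s),\bar\theta)$. The functions
$$f_j(s)=y^{n_j}_{\iota_j}(\pi(s))-\bar\theta_j$$
are continuous. By Brouwer's theorem, the map sending $s$ to the projection of $s+f(s)$ onto the cube has a fixed point $s^\tau$. Thus
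$$f_j(s^\tau)>0\Rightarrow s_j^\tau=a,\qquad f_j(s^\tau)<0\Rightarrow s^\tau_j=-a. \tag{4.2}$$
Put $\pi_\tau=\pi(s^\tau)$. From any sequence $\tau\to0$, select a subsequence along which $s^\tau\to s$, $P_\tau(\pi_\tau)\to P$ and $(n_j\tau,y^{n_j})\to o_j\in P$. Then $P$ is a response for $\pi(s)$, and $o_j$ has time $\bar t_j$.

We show by induction that $s_j=0$ and that eventually $f_j(s^\tau)=0$. Suppose this holds for $l<j$. Then $y_{\iota_l}(o_l)=\bar\theta_l$ for $l<j$. By Proposition 3.3, $P$ contains $p_j(\pi(s),\bar\theta)$, whose time is $\bar t_j+s_j$.

If $s_j>0$, then $o_j$ precedes this point, so $y_{\iota_j}(o_j)<\bar\theta_j$. Now (4.2) gives $s_j=-a$, a contradiction. If $s_j<0$, Lemma 3.2(a) gives $y_{\iota_j}(o_j)>\bar\theta_j$, and hence $s_j=a$, again a contradiction. So $s_j=0$, and (4.2) forces $f_j(s^\tau)=0$ eventually.

It follows that $s=0$ and $P=\bar P$. As the sequence was arbitrary, the assertions hold for the whole family. ∎

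**Corollary 4.3 (Convergence of the identification problems).** *Suppose that one solution of (2.3) is regular and transversal. Then*
$$\lim_{\tau\to0}\min_\Pi J_\tau=\min_{\mathscr S}J,$$
*and all cluster points of $(\pi_\tau,P_\tau(\pi_\tau))$, with $\pi_\tau$ solving (1.2), solve (2.3).*

*The same conclusions hold if regular transversal pairs are dense in $\mathscr S$. In that case the graphs of $P_\tau$ converge to $\mathscr S$, and $J_\tau$ Γ-converges to $\pi\mapsto\min\{J(\pi,P)\mid(\pi,P)\in\mathscr S\}$.*

*Proof.* Lemma 2.1 and (2.4) give the upper limit of the graphs and the lower bounds for $J_\tau$. Theorem 4.2 supplies recovery sequences. In the dense case, a diagonal argument extends them to all of $\mathscr S$. ∎

Global optimization thus fits the phases to the data together with the parameters. Local optimization behaves differently.

**Theorem 4.4 (Locking of rupture times).** *Let $(\bar\pi,\bar P)$ be regular and transversal. Suppose that $(\bar\pi,\bar\theta)$ is a strict local solution of*
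$$\text{Minimize }J(\pi,P(\pi,\theta))\quad\text{subject to }\pi\in\Pi,\quad t_j(\pi,\theta)=\bar t_j\ \ (j=1,\dots,m). \tag{4.3}$$
*Then $J_\tau$ has local minimizers on $\Pi$ that converge to $\bar\pi$ as $\tau\to0$.*

*Proof.* Let $V$ be a small closed ball around $(\bar\pi,\bar\theta)$ in which this point is the only solution of (4.3). Put $\Theta_\tau(\pi)=(y_{\iota_j}^{n_j}(\pi))_{j=1}^m$. Let $\hat\pi_\tau$ minimize $J_\tau$ on the compact set
$$\{\pi\in\Pi\mid(\pi,\Theta_\tau(\pi))\in V\}.$$
This set contains the parameter $\pi_\tau$ of Theorem 4.2.

Let $(\pi,\theta,P)$ be a cluster point of $(\hat\pi_\tau,\Theta_\tau(\hat\pi_\tau),P_\tau(\hat\pi_\tau))$. For each $j$, the response $P$ contains a point with time $\bar t_j$ and $y_{\iota_j}=\theta_j$. By Proposition 3.3, $P=P(\pi,\theta)$ and $t_j(\pi,\theta)=\bar t_j$. By (2.4), $J(\pi,P)\le J(\bar\pi,\bar P)$. Hence $(\pi,\theta)=(\bar\pi,\bar\theta)$.

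So $(\hat\pi_\tau,\Theta_\tau(\hat\pi_\tau))$ is interior to $V$ for small $\tau$. Since $\Theta_\tau$ is continuous, $\hat\pi_\tau$ is a local minimizer on $\Pi$. ∎

The times $\bar t_j$ in (4.3) need have no relation to the data. Nevertheless, the resulting discrete points satisfy every necessary optimality condition for (1.2), including that of [1, Theorem 4.5].

**Example 4.5.** Let $M=3$, $B=\mathrm{Id}$, $T=0.01$, $\Pi=[T/4,T/2]$, and
$$g=\begin{pmatrix}4&10&1\\10&61&-1.1\\1&-1.1&0.61\end{pmatrix}(y+te_1)-y-\begin{pmatrix}4\pi\\3\\0.6\end{pmatrix}.$$
The matrix is the Gram matrix of $(0,2)$, $(6,5)$, $(-0.6,0.5)$, so (A2) holds. Every response stays at $y=0$ until an onset at $t_1=\pi$. It then jumps to a state $(1,1,y_3)$, whose critical set remains empty. Thus all responses are regular, and those with interior $\pi$ are transversal. All conclusions of Corollary 4.3 apply.

If the jump passes through $(\vartheta,0,0)$ with $0.16<\vartheta<0.24$, its remaining points are $(4\vartheta,0,0)$ and $(1,1,4\vartheta+\pi-0.6)$. The final damage therefore depends on the phase. For $\mathsf j=(y_3-0.2)^2$ we obtain
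$$J=0.04\,\pi+(T-\pi)(4\vartheta+\pi-0.8)^2.$$
The Γ-limit is the strictly increasing function $0.04\,\pi$. Yet Theorem 4.4 shows that every interior point of $\Pi$ is a limit of discrete local minimizers.

**Remark 4.6 (Transversality cannot be omitted).** Fix $\pi$ in this example. For large $n$, the value $y_1^n$ runs continuously from $0$ to $1$ as $\tau$ runs from $\pi/n$ to $3T/(4n)$. So every $\vartheta$ above occurs along a sequence $\tau\to0$, and $J_\tau(\pi)$ has no limit. For $\Pi=\{\pi\}$ the optimal values thus diverge, although all responses are regular.

## 5 An adhesive contact problem for which the scheme does not converge

We now take the model of [1, Section 5] without spatial discretization. The body $\Omega=(-1,1)\times(0,1)$ is homogeneous and isotropic, in plane strain, with elasticity tensor $\mathbb C$ and Poisson ratio $\nu$. Its top and lateral sides form $\Gamma_{\rm D}$. Its bottom side is free, except on the contact boundary $\Gamma_{\rm C}=\Gamma_1\cup\Gamma_2\cup\Gamma_3$, where
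$$\Gamma_1=[\delta,2\delta],\qquad\Gamma_2=[3\delta,4\delta],\qquad\Gamma_3=[-2\delta,-\delta].$$
There $u=(u_{\rm T},u_{\rm N})$, with $u_{\rm N}$ the opening, and $\kappa=\operatorname{diag}(\kappa_{\rm T},\kappa_{\rm N})$ is the stiffness of the adhesive. We use the cohesive energy $h(z)=\frac12z^2-z$ of [1, Section 6] and any $\varepsilon>0$. Starting from $z^0=1$, the scheme determines $u^k$ and then $z^k$ by
$$\text{Minimize }\int_\Omega\tfrac12\mathbb Ce(u){:}e(u)+\int_{\Gamma_{\rm C}}\tfrac12z^{k-1}\kappa u\cdot u\quad\text{subject to }u|_{\Gamma_{\rm D}}=w_{\rm D}(k\tau),\ \ u_{\rm N}|_{\Gamma_{\rm C}}\ge0, \tag{5.1a}$$
$$\text{Minimize }\int_{\Gamma_{\rm C}}h(z)+\tfrac\varepsilon2|z'|^2+\big(\tfrac12\kappa u^k\cdot u^k-\alpha_{\rm F}\big)z\quad\text{subject to }0\le z\le z^{k-1}. \tag{5.1b}$$
The step $\tau$ need not divide $T$. We write $z_\tau$ for the piecewise constant interpolant.

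Let $T=0.01$ and $\Pi=[T/4,T/2]$. Define two evolutions $z^{\rm I}_\pi$ and $z_\pi^{\rm II}$, both equal to $1$ for $t\le\pi$. For $t>\pi$ both vanish on $\Gamma_1\cup\Gamma_2$, whereas
$$z_\pi^{\rm I}=1,\qquad z_\pi^{\rm II}=0\qquad\text{on }\Gamma_3.$$

**Theorem 5.1 (Nonconvergence).** *There are $\delta>0$, positive moduli $\kappa_{\rm N},\kappa_{\rm T}$, a proportional loading $w_{\rm D}$ that is affine in $x$ and in $t$, and positive toughnesses $\alpha^\pi_{\rm F}$, $\pi\in\Pi$, with the following properties. The parameter $\pi$ changes only the amplitude of the toughness on $\Gamma_1$.*

*(a) For every $\pi\in\Pi$, both $z_\pi^{\rm I}$ and $z^{\rm II}_\pi$ are cluster points of $z_\tau$ in $L^1((0,T)\times\Gamma_{\rm C})$ as $\tau\to0$.*

*(b) Along any prescribed sequence $\tau_n\to0$, such as $T/n$, the same holds for a residual set of $\pi$.*

*(c) Let*
$$J_\tau(\pi)=\tau\sum_k\Big(\tfrac\zeta2\|u^k-u^k_{\rm d}\|^2_{L^2(\Omega)}+\tfrac12\|z^k-z^k_{\rm d}\|_{L^2(\Gamma_{\rm C})}^2\Big),$$
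*with bounded data and $z_{\rm d}=1$ on $\Gamma_3$. If $\zeta\ge0$ and $\tau$ are small, then $J_\tau$ has at least $T/(5\tau)$ local minimizers, separated by barriers of height at least $\delta T/8$. Every subinterval of $\Pi$ of length $C\tau|\log\tau|$ contains one.*

*(d) Statements (a) and (b) also hold if (5.1) is repeated at each time step, either a fixed number of times or until convergence. The irreversibility bound may be taken from the previous sweep or from the previous time step.*

*(e) For each $\pi$, divergence persists under all sufficiently small $L^\infty$-perturbations of $\alpha_{\rm F}^\pi$, $\kappa_{\rm N}$ and $\kappa_{\rm T}$.*

In the construction, failure of $\Gamma_1$ loads both other patches, while failure of $\Gamma_2$ shields $\Gamma_3$. The phase decides whether the shielding comes in time.

*Proof. Step 1: the data.* Let $G\varphi$ be the displacement on $\Gamma_{\rm C}$ caused by a traction $\varphi$ on $\Gamma_{\rm C}$ when $\Gamma_{\rm D}$ is clamped. On $[-\frac12,\frac12]^2$, the kernel of $G$ is
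$$c_0\log\frac1{|x-x'|}\,\mathrm{Id}+O(1),\qquad c_0>0.$$
For a half-plane this is Flamant's formula [5, Chapter 2]. The correction for $\Omega$ has uniformly smooth data on $\Gamma_{\rm D}$ and no traction on the bottom side. It is therefore bounded on $[-\frac12,\frac12]$ by local elliptic regularity. Consequently
$$G\varphi=c_0\log(1/\delta)\int_{\Gamma_{\rm C}}\varphi+O(\delta\|\varphi\|_\infty)\qquad\text{uniformly on }\Gamma_{\rm C}. \tag{5.2}$$

Put $F_1=(\delta,2)$, $F_2=(6,5)$ and $F_3=(-6,5)$. Up to $O(\delta)$, their Gram matrix is
$$W=\begin{pmatrix}4&10&10\\10&61&-11\\10&-11&61\end{pmatrix}.$$
Let $\varrho=(c_0\delta\log(1/\delta))^{1/2}$, and put $F=F_i/\varrho$ on $\Gamma_i$. The affine field $f(x)=(x_1,\,1-\frac\nu{1-\nu}x_2)$ has zero traction on the bottom side. For small $\sigma>0$, define the diagonal matrix $\kappa$ and the loading by
$$\kappa f=\sigma F\ \text{ on }\Gamma_{\rm C},\qquad w_{\rm D}(t)=(\sigma^{-1}+2\varrho t)f.$$
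The position of the patches makes both entries of $\kappa$ positive.

Fix a damage field $y=1-z$, and disregard the Signorini constraint for the moment. The solution of (5.1a) has trace $u=f/\sigma+w$, where
$$w=2\varrho tf-GF+G(yF)-G(z\kappa w).$$
For fixed $\delta$ we have $\kappa=O(\sigma)$, so a Neumann series solves this equation in $L^\infty$. The last term and its Lipschitz constant in $(t,y)$ are $O(\sigma)$. In particular $u_{\rm N}=\sigma^{-1}+O(1)>0$, so the constraint is satisfied.

The energy density of the adhesive is
$$\phi(t,y):=\tfrac12\kappa u\cdot u=\frac{F\cdot f}{2\sigma}+F\cdot w+\tfrac12\kappa w\cdot w.$$
Let $\bar y\in\mathbb R^3$ be the vector of the means of $y$ on the patches, and put $\eta=10^{-3}$. Choose first $\delta$ and then $\sigma$ small. By (5.2), the function
$$\phi(t,y)-[W(\bar y+te_1)]_i\in L^\infty(\Gamma_i)$$
is then $\eta$-Lipschitz with respect to $|t|+\|y\|_\infty$. Define
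$$\alpha_{\rm F}^\pi=\begin{cases}\phi(\pi,0)=(1+2\varrho\sigma\pi)^2\phi(0,0)&\text{on }\Gamma_1,\\ \phi(0,0)+3&\text{on }\Gamma_2,\\ \phi(0,0)+6&\text{on }\Gamma_3.\end{cases}$$
Let $\psi=\phi-\alpha_{\rm F}^\pi$, with restriction $\psi_i$ to $\Gamma_i$. Then
$$\big|\psi_1-[W\bar y]_1-4(t-\pi)\big|\le\eta\big(|t-\pi|+\|y\|_\infty\big). \tag{5.3}$$
Moreover, with a margin of at least $\eta$ in each inequality,
$$|\psi_1-[W\bar y]_1|\le0.05,\quad|\psi_2-[W\bar y]_2+3|\le0.11,\quad|\psi_3-[W\bar y]_3+6|\le0.11. \tag{5.4}$$

In terms of $y$, problem (5.1b) minimizes $\int\frac12y^2+\frac\varepsilon2|y'|^2-\psi y$ over $y^{k-1}\le y\le1$, with $\psi$ evaluated at $(k\tau,y^{k-1})$. Truncation gives
$$\min(1,\inf\psi_i)\le y^k\le\max\big(\sup\nolimits_{\Gamma_i}y^{k-1},\ \sup\psi_i\big)\qquad\text{on }\Gamma_i. \tag{5.5}$$
By the comparison principle for obstacle problems, each $y^k$ depends continuously on $(\tau,\pi)$ in $L^\infty$.

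*Step 2: the time of the rupture.* By (5.3)–(5.5), $y^k=0$ for $k\tau\le\pi$. Also, $y^k=0$ on $\Gamma_2\cup\Gamma_3$ as long as $\bar y_1^{k-1}\le\frac14$.

For $k\tau>\pi$ and $\bar y_1^{k-1}\le\frac14$, put $s_k=k\tau-\pi+\bar y_1^{k-1}$. We claim that
$$3s_k\le y^k\le5s_k\qquad\text{on }\Gamma_1. \tag{5.6}$$
Indeed, the claim at the preceding step gives $\|y^{k-1}\|_\infty\le2\bar y_1^{k-1}$. So $|\psi_1-4s_k|\le2\eta s_k$ by (5.3), and (5.5) yields (5.6). The mean $\bar y_1$ thus at least triples at each step. It exceeds $\frac15$ by the time $\pi+C\tau|\log\tau|$.

*Step 3: the two outcomes.* Suppose that $\bar y_1^n=\theta\in\{\frac18,\frac15\}$. Then $y^{n+1}=0$ on $\Gamma_2\cup\Gamma_3$, and $|y^{n+1}-4\theta|\le0.05$ on $\Gamma_1$. At the next step, (5.4) gives
$$\begin{aligned}\theta=\tfrac18:&\qquad\psi_1\ge1.75,\quad\psi_2\ge1.39,\quad\psi_3\le-0.39;\\ \theta=\tfrac15:&\qquad\psi_1\ge2.95,\quad\psi_2\ge4.39,\quad\psi_3\ge1.39.\end{aligned}$$
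By (5.5), the values of $y^{n+2}$ on the patches are exactly $(1,1,0)$ in the first case and $(1,1,1)$ in the second. Both states persist. For the first this follows from $\psi_3\le10-11-6+0.11<0$.

Call these outcomes I and II. Since the inequalities leave room, the same outcomes occur for $\theta$ near $\frac18$ and $\frac15$. By Step 2, $z_\tau$ then equals $z^{\rm I}_\pi$ or $z_\pi^{\rm II}$ outside a time interval of length $O(\tau|\log\tau|)$.

*Step 4: proof of (a).* Fix $\pi$ and a large $n$. The continuous function $\tau\mapsto\bar y_1^n$ vanishes at $\tau=\pi/n$ and exceeds $\frac15$ at $\tau=3T/(4n)$. It therefore takes both values $\frac18$ and $\frac15$. Let $n\to\infty$.

*Step 5: proof of (b) and (c).* Fix $\tau$. For $T/4+C\tau|\log\tau|\le n\tau\le T/2$ and $\theta\in\{\frac18,\frac15\}$, put
$$\pi_n^\theta=\min\{\pi\in\Pi\mid\bar y_1^n(\pi)\le\theta\}.$$
By Step 2, $\bar y_1^n(\pi_n^\theta)=\theta$ and $|\pi_n^\theta-n\tau|\le C\tau|\log\tau|$. So each outcome occurs on an open set that is $O(\tau|\log\tau|)$-dense in $\Pi$. Along a sequence of time steps, every tail union of these sets is open and dense. Baire's theorem gives (b).

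If $\pi\le\pi_n^{1/8}$, then $\bar y_1^n\ge\frac18$, and hence $\bar y_1^{n+1}\ge0.45$. Therefore
$$\pi_n^{1/5}<\pi_n^{1/8}<\pi_{n+1}^{1/5}.$$
The outcomes at these three points are II, I, II. The $z$-term of $J_\tau$ at either end exceeds its value in the middle by at least $\delta T/4-o(1)$. The $u$-term is $O(\zeta)$, uniformly in $\tau$. For small $\zeta$ and $\tau$, each interval $(\pi_n^{1/5},\pi_{n+1}^{1/5})$ thus contains a local minimizer with the asserted barriers. There are $T/(4\tau)-O(|\log\tau|)$ such intervals, which proves (c).

*Step 6: proof of (d).* Number the iterates by sweeps. The bounds (5.5) hold for either choice of the irreversibility constraint. Hence so do (5.6) and Step 3. By (5.4), $\bar y_1$ stays above $\frac15$ once it has exceeded that value, and both final states reproduce themselves.

With $N$ sweeps per time step, the arguments for (a) and (b) apply with $k\tau$ replaced by $\lceil k/N\rceil\tau$. With iteration to convergence, the whole rupture occurs at the first grid time $t>\pi$, starting from $y=0$. The mean $\bar y_1$ after $n$ sweeps is continuous in $(t,\pi)$ and vanishes for $t=\pi$. For any $t>\pi$ it exceeds $\frac15$ when $n$ is large. So both values $\frac18$ and $\frac15$ are hit with $t-\pi>0$ arbitrarily small. Adjusting $\tau$ gives (a). Adjusting $\pi$ just below each grid time and applying Baire's theorem gives (b).

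*Step 7: proof of (e).* A small perturbation changes $\psi$ by less than $\eta$, uniformly in $(t,y)$. So (5.4) and the two outcomes of Step 3 survive. By (5.3), $y^k=0$ for $k\tau\le\pi-\eta$, whereas $\psi_1\ge4\bar y_1+\eta$ for $t\ge\pi+\eta$. Step 4 now applies on the interval $(\pi-\eta)/n\le\tau\le3T/(4n)$. Both outcomes again occur for arbitrarily small $\tau$. ∎

**Remark 5.2 (Small strains and finite elements).** Multiplying $w_{\rm D}$ by $s$, and $\mathbb C$ and $\kappa$ by $s^{-2}$, leaves $z^k$ unchanged. The strains can therefore be made arbitrarily small. Divergence also survives spatial discretization. Take $z$ constant on each patch and $u$ piecewise affine on a fine regular mesh. Only the patch means of $\psi$ then matter, and they converge uniformly in $(t,\bar y)$ under mesh refinement. So Step 7 applies.

## Concluding remarks

The continuous convergence of $S_\tau$ asked for in [1] fails in general, and so does pointwise convergence. The identification problems can converge nevertheless, because a vanishing change of the parameters selects any phase. Their limit optimizes over variables that originate in the time grid. Local optimality of the discrete problems, on the other hand, need not give any information about the rupture times. This may be one reason why the computations in [1] needed a global search before gradient methods succeeded.

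The results of Sections 3 and 4 concern a fixed mesh and regular responses. Proposition 3.3 shows that regularity is an open condition, but we do not claim that it is generic. It excludes, for example, a change of the Signorini contact set while some node is critical, and a jump that ends at an unstable equilibrium. Lemma 2.1 still describes the possible limits in those cases. Which of them are attained remains open.
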